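\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Exact Convergence Order of the Augmented Subspace Method\\ with Crouzeix--Raviart Element on Polygonal Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the augmented subspace method for the first $k$ Dirichlet eigenpairs of the Laplacian on a Lipschitz polygon, assuming $\lambda_k<\lambda_{k+1}$. The fine space is the Crouzeix--Raviart space, and the coarse space is a conforming linear subspace with sufficiently small mesh size $H$. The known bound for the convergence factor is $O(H^2)$ on convex polygons, but only $O(H^{2\pi/\omega})$ when the largest angle $\omega$ exceeds $\pi$. We show that the iterates themselves supply singular functions which the coarse space lacks. From the second step on, the factor of the unmodified method is $O(H^{2\beta})$, where $\beta$ is given by a rank condition on the corner coefficients of the first $k$ eigenfunctions. In particular, the method has second order for every $k$ if there is at most one reentrant corner, and on every polygon if $k$ is large enough. For quasi-uniform coarse meshes and a sufficiently small ratio $h/H$, the order $2\beta$ is exact for almost all initial data. Finally, if the old iterates are retained, the order is two on every polygon and for every $k$, up to a factor independent of the number of steps, and the convergence is superlinear uniformly in the fine mesh.
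\end{abstract}

\section{Introduction}
A large discrete eigenvalue problem usually costs much more than a boundary value problem of the same size. It is therefore useful to have eigensolvers whose work on the fine mesh consists mainly of linear solves. The two-grid method \cite{XuZhou} has this property, and the multilevel correction scheme \cite{LinXie,XieBIT} turns it into an iteration, now called the augmented subspace method. Each step solves $k$ source problems on the fine mesh, adds their solutions to a fixed coarse space $W_H$, and solves the eigenvalue problem in the resulting small space. Parallel and nonnested versions are developed in \cite{XuXieZhang,Nonnested,PASE}. The exact interpolation scheme analyzed in \cite{VanekPultarova} rests on a related idea.

The convergence theory is expressed through the quantity $\eta_a(W_H)$, which measures how well $W_H$ approximates solutions of the source problem with $L^2$ data. For conforming elements, Dang, Wang, Xie and Zhou \cite{DWXZ} proved that one step reduces the algebraic error by a factor $C\eta_a^2(W_H)$. Guan, Wang, Xie and Zhou \cite[Theorem 3.1]{GWXZ} obtained the same factor for the Crouzeix--Raviart (CR) element. They work on a convex domain, where this factor is $O(H^2)$. The later paper \cite{PASE} also relies on the factor $C\eta_a^2(W_H)$.

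On a polygon with largest angle $\omega>\pi$ and a quasi-uniform coarse mesh, $\eta_a^2(W_H)$ has the order $H^{2\pi/\omega}$. This is $H^{4/3}$ for the L-shaped domain. The classical remedies for such a loss are to grade the mesh or to add singular functions to the space \cite{FixGulatiWakoff,StrangFix}. Our starting point is that the augmented subspace method applies the second remedy by itself, because the functions it adds to $W_H$ are singular at the reentrant corners. The proofs in \cite{DWXZ,GWXZ} discard this information when they bound the approximation error of the augmented space by that of $W_H$.

Let $\Omega$ be a Lipschitz polygon, let $\lambda_k<\lambda_{k+1}$, and let the meshes be nested and shape regular with $H$ sufficiently small. We define an exponent $\beta\in(1/2,1]$, which depends only on $\Omega$ and $k$, and improve \cite[Theorem 3.1]{GWXZ} in three respects.
\begin{itemize}
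\item For all initial data, every step after the first has the convergence factor $O(H^{2\beta})$ (Theorem \ref{thm:upper}). We have $\beta=1$ if $\Omega$ has at most one reentrant corner, and also if $k\ge k_0(\Omega)$. For $k=1$, the order is determined by the second largest angle of $\Omega$.
\item If the coarse mesh is quasi-uniform and $h/H$ is sufficiently small, then for almost all initial data the ratio of successive errors converges to a number between $cH^{2\beta}$ and $CH^{2\beta}$ (Theorem \ref{thm:exact}). Thus $2\beta$ is the exact order. On convex polygons this shows that the second order of \cite{GWXZ} is optimal.
\item If the old iterates are kept in the augmented space, which requires no further linear solves, then $n$ steps after the first reduce the error by a factor $C^n\prod_{j=1}^n\min\{H^{2\beta_j},1/j\}$ (Theorem \ref{thm:memory}). Here $\beta_j\in(1/2,1]$, and $\beta_j=1$ as soon as $j$ reaches the number of reentrant corners.
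\end{itemize}
The algorithms use no information about the corners. All linear systems are solved exactly, and the constants depend on the eigenvalue gap, as they do in \cite{GWXZ}.

Section \ref{sec:2} introduces the discretization, defines the exponents and proves the approximation properties of the augmented spaces. Section \ref{sec:3} contains the algorithms and the three convergence theorems. Section \ref{sec:4} works out two examples, and the last section lists what remains open.

\section{CR element discretization on a polygon}\label{sec:2}
Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon, and put
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv .
\]
The problem $a(u,v)=\lambda b(u,v)$ for all $v\in H_0^1(\Omega)$ has eigenvalues $0<\lambda_1<\lambda_2\le\cdots$ and $a$-orthonormal eigenfunctions $u_1,u_2,\dots\in H_0^1(\Omega)$, with $u_1>0$. Throughout the paper, $k$ is an index with
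\begin{equation}\label{gap}
\lambda_k<\lambda_{k+1},
\end{equation}
and $U=\spn\{u_1,\dots,u_k\}$.

Let $\mathcal T_H$ be a conforming shape regular triangulation of $\Omega$ and $\mathcal T_h$ a conforming shape regular refinement of it, with maximal diameters $H$ and $h$. Let $W_H\subset H_0^1(\Omega)$ be the linear element space on $\mathcal T_H$. The CR space $V_h$ consists of the piecewise linear functions on $\mathcal T_h$ whose edge means are continuous across interior edges and zero on boundary edges. Thus $W_H\subset V_h$. We write $a_h$ for the elementwise version of $a$, and $\|\cdot\|_a$, $\|\cdot\|_b$ for the norms of $a_h$ and $b$. The broken Friedrichs inequality $\|v\|_b\le C\|v\|_a$ holds on $H_0^1(\Omega)+V_h$ \cite{BrennerScott}. Distances and orthogonal complements refer to $a_h$, and complements are taken in $V_h$.

The positive constants $C$, $c$, $H_0\le1$ and $\varepsilon_0$ depend only on $\Omega$, $k$ and the shape regularity. We always assume $H\le H_0$, and we decrease $H_0$ finitely many times. For the lower bounds only, we use the condition
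\begin{equation}\label{Q}
\mathcal T_H\ \text{is quasi-uniform and}\ h\le\varepsilon_0H. \tag{Q}
\end{equation}
Under \eqref{Q}, the constants may also depend on the quasi-uniformity constant.

The discrete problem $a_h(\bar u,v)=\bar\lambda b(\bar u,v)$ for all $v\in V_h$ has eigenvalues $\bar\lambda_1\le\bar\lambda_2\le\cdots$ and $a_h$-orthonormal eigenfunctions $\bar u_1,\bar u_2,\dots\in V_h$. Put $\bar U=\spn\{\bar u_1,\dots,\bar u_k\}$. The solution operators $T:L^2(\Omega)\to H_0^1(\Omega)$ and $T_h:L^2(\Omega)\to V_h$ are defined by
\[
a(Tf,v)=b(f,v)\quad\forall v\in H_0^1(\Omega),\qquad a_h(T_hf,v)=b(f,v)\quad\forall v\in V_h .
\]

Let $x_1,\dots,x_J$ be the reentrant corners, with angles $\omega_1\ge\dots\ge\omega_J>\pi$. The case $J=0$ is allowed. Set
\[
\alpha_m=\pi/\omega_m\quad(m\le J),\qquad \alpha_m=1\quad(m>J),\qquad \alpha=\alpha_1>\tfrac12 .
\]
In polar coordinates $(r,\vartheta)$ at $x_m$, with $0<\vartheta<\omega_m$, let $s_m=\chi(r)r^{\alpha_m}\sin(\alpha_m\vartheta)$. Here $\chi$ is a fixed smooth cutoff function, equal to $1$ near $0$. Its support is so small that the $s_m$ belong to $H_0^1(\Omega)$ and have disjoint supports. Note that $\Delta s_m\in L^2(\Omega)$.

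\begin{lemma}[{\cite[Chapter 2]{Grisvard}}]\label{lem:grisvard}
For each $f\in L^2(\Omega)$ there is a unique decomposition
\[
Tf=w_f+\sum_{m=1}^J\sigma_m(f)s_m,\qquad w_f\in H^2(\Omega)\cap H_0^1(\Omega),\quad \sigma_m(f)\in\mathbb R,
\]
and $\|w_f\|_{H^2}+\sum_m|\sigma_m(f)|\le C\|f\|_b$.
\end{lemma}

The $\sigma_m$ are therefore bounded linear functionals on $L^2(\Omega)$. They are linearly independent, since $\sigma_m(-\Delta s_p)=\delta_{mp}$.

\begin{definition}\label{def:beta}
The corner $x_m$ is \emph{missed} if $\sigma_m|_U\in\spn\{\sigma_1|_U,\dots,\sigma_{m-1}|_U\}$, and \emph{captured} otherwise. Let $\beta_1\le\beta_2\le\cdots$ be the list of the exponents $\alpha_m$ of the missed corners, continued by $1,1,\dots$. Put $\beta=\beta_1$.
\end{definition}

The coefficient of $s_m$ in $u_j=\lambda_jTu_j$ is $\lambda_j\sigma_m(u_j)$. Form the $J\times k$ matrix of these coefficients. Then $\beta=1$ if the matrix has rank $J$. Otherwise $\beta=\alpha_m$, where $m$ is the first row that depends linearly on the preceding rows.

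Part (i) of the next lemma is the known fact that the ground state is singular at each reentrant corner. We include its short proof.

\begin{lemma}\label{lem:beta}
{\rm(i)} $\sigma_m(u_1)\ne0$ for $1\le m\le J$. {\rm(ii)} $\alpha_2\le\beta\le\alpha_{k+1}$, and $\beta_j=1$ for $j\ge J$. {\rm(iii)} There is $k_0(\Omega)$ such that $\beta=1$ whenever $k\ge k_0(\Omega)$.
\end{lemma}
\begin{proof}
(i) Let $\Sigma=\{r<r_0,\ 0<\vartheta<\omega_m\}$ be a sector on which $\chi=1$. The function $u_1$ is positive on the open arc $r=r_0$, and by Hopf's lemma its normal derivative is nonzero at both ends of the arc. Hence $u_1\ge\varepsilon s_m$ on $\partial\Sigma$ for some $\varepsilon>0$. Since $u_1-\varepsilon s_m$ is superharmonic in $\Sigma$, the inequality holds in $\Sigma$. If $\sigma_m(u_1)=0$, then $u_1\in H^2(\Sigma)$, so that $|u_1|\le C_tr^t$ for every $t<1$ by the Sobolev embedding. For $t>\alpha_m$ this is a contradiction.

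(ii) If $J\ge1$, then $x_1$ is captured by (i). Moreover, at most $k$ corners are captured. These two facts give the assertions.

(iii) The spaces $\{\gamma\in\mathbb R^J:\sum_m\gamma_m\sigma_m(u_j)=0\text{ for }j\le k\}$ decrease with $k$. Their intersection is $\{0\}$, because the eigenfunctions are complete in $L^2(\Omega)$ and the $\sigma_m$ are bounded and independent. So they equal $\{0\}$ for all large $k$.
\end{proof}

The error of approximating $T_hf$ from $W_H$ is described by the norm
\begin{equation}\label{Hnorm}
|f|_H:=H\|f\|_b+\sum_{m=1}^JH^{\alpha_m}|\sigma_m(f)|\le CH^\alpha\|f\|_b .
\end{equation}
Lower bounds of the kind in part (ii) below are familiar in finite element theory; compare \cite{LinXieXu,Wahlbin}.

\begin{lemma}\label{lem:approx}
{\rm(i)} For all $f\in L^2(\Omega)$,
\begin{equation}\label{approx-up}
\|Tf-T_hf\|_a+\dist(T_hf,W_H)\le C|f|_H .
\end{equation}
{\rm(ii)} Let $Y\subset L^2(\Omega)$ be a fixed finite dimensional space and assume \eqref{Q}. Then, with $c$, $H_0$ and $\varepsilon_0$ depending also on $Y$,
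\begin{equation}\label{approx-low}
\dist(T_hg,W_H)\ge c|g|_H\qquad\forall g\in Y .
\end{equation}
\end{lemma}
\begin{proof}
(i) Gudi's estimate \cite{Gudi} for the CR element gives
$\|Tf-T_hf\|_a\le C(\dist(Tf,V_h)+h\|f\|_b)$.
Since $W_H\subset V_h$, it suffices to prove $\dist(Tf,W_H)\le C|f|_H$. Nodal interpolation gives $\dist(w_f,W_H)\le CH\|f\|_b$. Split $s_m=\chi(r/H)s_m+(1-\chi(r/H))s_m$. The first term has energy norm $O(H^{\alpha_m})$ and the second has $H^2$ norm $O(H^{\alpha_m-1})$. Hence $\dist(s_m,W_H)\le CH^{\alpha_m}$, and (i) follows.

(ii) Let $g\in Y$, $w\in W_H$ and $v=Tg-w$. We first show $\|v\|_a\ge c|g|_H$. Let $g_0$ be the piecewise constant $L^2$ projection of $g$ on $\mathcal T_H$. On each triangle, let $\psi$ be $g_0$ times the cubic bubble with mean value $1$. Then $a(w,\psi)=0$, $\|\psi\|_b\le C\|g\|_b$ and $\|\psi\|_a\le CH^{-1}\|g\|_b$. As $H\to0$, we have $\|g-g_0\|_b\to0$ uniformly on the unit sphere of $Y$. For small $H$ it follows that
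\[
\tfrac12\|g\|_b^2\le\|g_0\|_b^2+b(g-g_0,\psi)=b(g,\psi)=a(v,\psi)\le CH^{-1}\|v\|_a\|g\|_b .
\]
Thus $H\|g\|_b\le C\|v\|_a$.

Next take a triangle $K\in\mathcal T_H$ with vertex $x_m$. It contains a sector with vertex $x_m$, radius $c_1H$ and opening $c_1$, where $c_1>0$ is fixed. For small $H$, the other singular functions vanish on $K$, and $s_m=\operatorname{Im}z^{\alpha_m}$ there, with $z=re^{\mathrm i\vartheta}$. By scaling, the $L^2$ distance on this sector between $\nabla s_m$ and the constant vectors equals $c_2H^{\alpha_m}$ with $c_2>0$. The number $c_2$ does not depend on the direction of the sector, because a rotation multiplies $z^{\alpha_m-1}$ by a constant of modulus one. Since $\nabla w$ is constant on $K$, the Poincar\'e inequality for $\nabla w_g$ on $K$ gives
\[
c_2H^{\alpha_m}|\sigma_m(g)|\le\|v\|_a+CH\|w_g\|_{H^2}\le\|v\|_a+CH\|g\|_b\le C\|v\|_a .
\]
This proves $\|v\|_a\ge c|g|_H$.

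Finally, let $I_hv\in V_h$ have the same edge means as $v$. Then $v-I_hv$ is $a_h$-orthogonal to $V_h$, and $\|v-I_hv\|_b\le Ch\|v\|_a$. Therefore
\[
\|v\|_a^2=b(g,v-I_hv)+a_h(T_hg-w,I_hv)\le\big(Ch\|g\|_b+\|T_hg-w\|_a\big)\|v\|_a .
\]
Since $h\|g\|_b\le\varepsilon_0|g|_H$, we obtain \eqref{approx-low} for small $\varepsilon_0$.
\end{proof}

The operators $T$ and $T_h$ are self-adjoint on $L^2(\Omega)$. By \eqref{Hnorm}, \eqref{approx-up} and the Friedrichs inequality, their difference has norm at most $CH^\alpha$. Let $\pi_X$ denote the $b$-orthogonal projection onto a subspace $X$. The min-max principle and the $\sin\Theta$ theorem \cite{DavisKahan}, together with \eqref{gap}, give
\begin{equation}\label{spectral}
|\bar\lambda_j-\lambda_j|\le CH^\alpha\quad(j\le k+1),\qquad \|u-\pi_{\bar U}u\|_b\le CH^\alpha\|u\|_b\quad(u\in U).
\end{equation}
In particular,
\[
\kappa_i:=\frac{\bar\lambda_{k+1}}{\bar\lambda_{k+1}-\bar\lambda_i}\le C,\qquad 1\le i\le k .
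\]

Now let $Z$ be any space with $W_H\subset Z\subset V_h$. Let $P_Z$ be the $a_h$-orthogonal projection of $V_h$ onto $Z$, and $Q_Z=I-P_Z$. Denote by $\eta_1(Z)\ge\eta_2(Z)\ge\cdots$ the singular values of $Q_ZT_h:(L^2(\Omega),b)\to(V_h,a_h)$. They do not increase when $Z$ is enlarged. The first one is the quantity used in \cite{GWXZ}:
\begin{equation}\label{eta}
\eta_a(Z):=\eta_1(Z)=\sup_{\|f\|_b=1}\dist(T_hf,Z)\le\eta_a(W_H)\le CH^\alpha .
\end{equation}
Since $a_h(Q_ZT_hf,v)=b(f,Q_Zv)$, the $\eta_j(Z)$ are also the singular values of the inclusion $(Z^\perp,a_h)\to(L^2(\Omega),b)$. In particular, $\eta_a(Z)$ is the best constant in
\begin{equation}\label{nitsche}
\|v\|_b\le\eta_a(Z)\|v\|_a\qquad\forall v\in Z^\perp .
\end{equation}

Let $(\lambda_j^Z,\phi_j)$ be the Ritz pairs in $Z$, that is, $a_h(\phi_j,v)=\lambda_j^Zb(\phi_j,v)$ for all $v\in Z$. We order the $\lambda_j^Z$ increasingly and take the $\phi_j$ to be $b$-orthonormal. By the min-max principle, $\lambda_j^Z\ge\bar\lambda_j$. Let $F_Z$ be the $a_h$-orthogonal projection of $V_h$ onto $U_Z=\spn\{\phi_1,\dots,\phi_k\}$. For $i\le k$, define
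\[
G_{i,Z}v=v+\sum_{j>k}\frac{\bar\lambda_i}{\lambda_j^Z-\bar\lambda_i}\,b(v,\phi_j)\phi_j,\qquad v\in V_h .
\]
This operator is $b$-self-adjoint, with spectrum in $[1,\kappa_i]$. The next lemma is the spectral projection estimate of \cite{DWXZ,GWXZ}, written as an identity. It goes back to \cite[Lemma 6.4]{StrangFix}.

\begin{lemma}\label{lem:ritz}
Let $W_H\subset Z\subset V_h$. Then $\dim Z\ge k$ and
\begin{equation}\label{ritzvalue}
0\le\lambda_i^Z-\bar\lambda_i\le C\sum_{j=1}^k\|Q_Z\bar u_j\|_a^2\le CH^{2\alpha},\qquad i\le k .
\end{equation}
In particular, $\lambda_k^Z<\bar\lambda_{k+1}$, and $U_Z$ is uniquely determined. For $i\le k$, the errors $d=Q_Z\bar u_i$ and $e=\bar u_i-F_Z\bar u_i$ satisfy
\begin{equation}\label{ritzvector}
e=G_{i,Z}d,\qquad\|e\|_b\le\kappa_i\eta_a(Z)\|d\|_a,\qquad
\|d\|_a\le\|e\|_a\le\sqrt{1+\bar\lambda_i\kappa_i^2\eta_a^2(Z)}\,\|d\|_a .
\end{equation}
Moreover,
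\begin{equation}\label{close}
\|u-\pi_{U_Z}u\|_b\le CH^\alpha\|u\|_b\qquad\forall u\in U .
\end{equation}
\end{lemma}
\begin{proof}
For $j\le k$ we have $\|Q_Z\bar u_j\|_a=\bar\lambda_j\|Q_ZT_h\bar u_j\|_a\le CH^\alpha$. Hence $P_Z$ is injective on $\bar U$. For $v\in\bar U$ we have $T_hv\in\bar U$, $\|P_Zv\|_a\le\|v\|_a$ and
\[
\|P_Zv\|_b^2\ge\|v\|_b^2-2a_h(Q_ZT_hv,Q_Zv)\ge\Big(1-C\sum_{j\le k}\|Q_Z\bar u_j\|_a^2\Big)\|v\|_b^2 .
\]
The min-max principle with the trial space $P_Z\spn\{\bar u_1,\dots,\bar u_i\}$ gives \eqref{ritzvalue}.

From $\lambda_j^Zb(P_Z\bar u_i,\phi_j)=a_h(\bar u_i,\phi_j)=\bar\lambda_ib(\bar u_i,\phi_j)$ we obtain
\[
(\lambda_j^Z-\bar\lambda_i)\,b(P_Z\bar u_i,\phi_j)=\bar\lambda_ib(d,\phi_j).
\]
Since $e=d+\sum_{j>k}b(P_Z\bar u_i,\phi_j)\phi_j$, this proves $e=G_{i,Z}d$. Consequently $\|e\|_b\le\kappa_i\|d\|_b$ and
\[
\|e\|_a^2-\|d\|_a^2=\sum_{j>k}\frac{\bar\lambda_i^2\lambda_j^Z}{(\lambda_j^Z-\bar\lambda_i)^2}\,b(d,\phi_j)^2\le\bar\lambda_i\kappa_i^2\|d\|_b^2 .
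\]
Now \eqref{nitsche} gives \eqref{ritzvector}. For \eqref{close}, approximate $u$ by $F_Z\pi_{\bar U}u\in U_Z$ and use \eqref{spectral}, \eqref{ritzvalue} and \eqref{ritzvector}.
\end{proof}

One step of the augmented subspace method replaces $Z$ by
\[
Z^+:=W_H+T_hU_Z .
\]
The following theorem determines the approximation power of this space. It is the source of the improved orders.

\begin{theorem}\label{thm:enrich}
Let $H\le H_0$ and $W_H\subset Z\subset V_h$. Then
\begin{equation}\label{widths}
\eta_j(Z^+)\le C\tau_j,\qquad\tau_j:=\min\{H^{\beta_j},j^{-1/2}\},\qquad j\ge1 .
\end{equation}
If \eqref{Q} holds, then also
\begin{equation}\label{widths-low}
\eta_a(Z^+)\ge cH^\beta,\qquad\dim Z^+=\dim W_H+k .
\end{equation}
\end{theorem}
\begin{proof}
Write $\pi=\pi_{U_Z}$, and let $\mathcal C$ be the set of indices of the captured corners. The functionals $\sigma_m|_U$, $m\in\mathcal C$, are linearly independent. So there are fixed functions $v_p\in U$ with $\sigma_m(v_p)=\delta_{mp}$ for $m,p\in\mathcal C$. By \eqref{close}, the matrix $(\sigma_m(\pi v_p))_{m,p\in\mathcal C}$ equals $I+O(H^\alpha)$. Inverting it, we get a linear map $\Lambda:L^2(\Omega)\to U_Z$ with
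\[
\|\Lambda f\|_b\le C\|f\|_b,\qquad\sigma_m(f-\Lambda f)=0\quad(m\in\mathcal C).
\]
Consider those $f$ for which $\sigma_m(f-\Lambda f)$ also vanishes at the first $j-1$ missed corners, or at all missed corners if there are fewer. They form a closed subspace of codimension at most $j-1$. Since $T_h\Lambda f\in Z^+$, estimate \eqref{approx-up} gives on this subspace
\[
\dist(T_hf,Z^+)\le\dist\big(T_h(f-\Lambda f),W_H\big)\le C|f-\Lambda f|_H\le CH^{\beta_j}\|f\|_b .
\]
Hence $\eta_j(Z^+)\le CH^{\beta_j}$.

The nonzero singular values of $T_h:(L^2(\Omega),b)\to(V_h,a_h)$ are $\bar\lambda_j^{-1/2}$, and they bound the $\eta_j(Z^+)$. To finish the proof of \eqref{widths}, we need $\bar\lambda_j\ge cj$ for all $j\le\dim V_h$. There is a linear map $E_h$ from $V_h$ to the piecewise quadratic functions in $H_0^1(\Omega)$ which preserves edge means and satisfies $\|E_hv\|_a\le C\|v\|_a$. It is obtained by averaging at the vertices and correcting with edge bubbles \cite{CGS}. On each triangle, $v$ is determined by the edge means of $E_hv$, so $\|v\|_b\le C\|E_hv\|_b$ by scaling. The min-max principle gives $\lambda_j\le C\bar\lambda_j$, and Weyl's law gives $\lambda_j\ge cj$.

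Now assume \eqref{Q}. We choose a fixed $f\in L^2(\Omega)\setminus U$ with
\begin{equation}\label{witness}
|f-u|_H\ge cH^\beta\qquad\forall u\in U .
\end{equation}
If $\beta=1$, take $f=u_{k+1}$. If $\beta<1$, let $x_m$ be the first missed corner and take $f=-\Delta s_m$. Some functional $\zeta=\sigma_m-\sum_{p<m}\gamma_p\sigma_p$ vanishes on $U$, and $\zeta(f-u)=1$ for all $u\in U$. Hence $\max_{p\le m}|\sigma_p(f-u)|\ge c$. Since $H^{\alpha_p}\ge H^\beta$ for $p\le m$, \eqref{witness} follows.

Apply Lemma \ref{lem:approx}(ii) with $Y=U\oplus\spn\{f\}$. For $g=tf-u$ with $t\in\mathbb R$ and $u\in U$, we have $\|u\|_b\le C\|g\|_b$. By \eqref{eta} and \eqref{close},
\[
\dist\big(T_h(u-\pi u),W_H\big)\le CH^{2\alpha}\|u\|_b\le CH^{2\alpha-1}|g|_H .
\]
Because $2\alpha>1$, this term can be absorbed in \eqref{approx-low} for small $H$. We obtain
\[
\dist\big(T_h(tf-\pi u),W_H\big)\ge c\,|tf-u|_H\qquad\forall t\in\mathbb R,\ u\in U .
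\]
By \eqref{close}, $\pi$ maps $U$ bijectively onto $U_Z$. Thus $t=1$ and \eqref{witness} give $\dist(T_hf,Z^+)\ge cH^\beta$. The choice $t=0$ shows that $T_hv\notin W_H$ for every nonzero $v\in U_Z$. This proves \eqref{widths-low}.
\end{proof}

\section{Augmented subspace method and its convergence order}\label{sec:3}
We now apply these estimates to the method of \cite[Algorithm 1]{GWXZ}.

\begin{algo}[Augmented subspace method for the first $k$ eigenpairs]\label{alg:1}
Choose any $\widehat u_1^{(1)},\dots,\widehat u_k^{(1)}\in V_h$ and put $V^{(1)}=W_H+\spn\{\widehat u_1^{(1)},\dots,\widehat u_k^{(1)}\}$. For $\ell=1,2,\dots$:
\begin{enumerate}
\item Compute the first $k$ Ritz pairs $(\lambda_i^{(\ell)},u_i^{(\ell)})$ in $V^{(\ell)}$.
\item For $i=1,\dots,k$, find $\widehat u_i^{(\ell+1)}\in V_h$ with $a_h(\widehat u_i^{(\ell+1)},v)=\lambda_i^{(\ell)}b(u_i^{(\ell)},v)$ for all $v\in V_h$.
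\item Put $V^{(\ell+1)}=W_H+\spn\{\widehat u_1^{(\ell+1)},\dots,\widehat u_k^{(\ell+1)}\}$.
\end{enumerate}
\end{algo}

Thus $V^{(\ell+1)}=(V^{(\ell)})^+$. As in \cite{GWXZ}, the algebraic errors are
\[
e_i^{(\ell)}=\bar u_i-F_{V^{(\ell)}}\bar u_i,\qquad i=1,\dots,k .
\]
An inequality of the form \eqref{onestep} below is implicit in the proofs of \cite{DWXZ,GWXZ}. We also need the identity behind it.

\begin{lemma}\label{lem:step}
Let $W_H\subset Z\subset V_h$ and $Z^+\subset Z'\subset V_h$. For $i\le k$,
\begin{align}
Q_{Z'}\bar u_i&=\bar\lambda_iQ_{Z'}T_hG_{i,Z}Q_Z\bar u_i,\label{recursion}\\
\|Q_{Z'}\bar u_i\|_a&\le\bar\lambda_i\kappa_i\,\eta_a(Z')\,\eta_a(Z)\,\|Q_Z\bar u_i\|_a\le\tfrac12\|Q_Z\bar u_i\|_a .\label{onestep}
\end{align}
\end{lemma}
\begin{proof}
We have $\bar u_i=\bar\lambda_iT_h\bar u_i$ and $T_hF_Z\bar u_i\in Z'$. Hence $Q_{Z'}\bar u_i=\bar\lambda_iQ_{Z'}T_h(\bar u_i-F_Z\bar u_i)$. Now use \eqref{ritzvector}, \eqref{eta} and $H\le H_0$.
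\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{gap} and $H\le H_0$. For all initial data, all $i\le k$ and all $\ell\ge2$, Algorithm \ref{alg:1} satisfies
\begin{equation}\label{main}
\|e_i^{(\ell+1)}\|_a\le CH^{2\beta}\|e_i^{(\ell)}\|_a,\qquad\|e_i^{(\ell)}\|_b\le CH^{\beta}\|e_i^{(\ell)}\|_a .
\end{equation}
The first step satisfies $\|e_i^{(2)}\|_a\le CH^{\alpha+\beta}\|e_i^{(1)}\|_a$.
\end{theorem}
\begin{proof}
By \eqref{ritzvector} and \eqref{onestep}, for every $\ell\ge1$,
\begin{align*}
\|e_i^{(\ell+1)}\|_a&\le\bar\lambda_i\kappa_i\sqrt{1+\bar\lambda_i\kappa_i^2\eta_a^2(V^{(\ell+1)})}\;\eta_a(V^{(\ell+1)})\,\eta_a(V^{(\ell)})\,\|e_i^{(\ell)}\|_a,\\
\|e_i^{(\ell)}\|_b&\le\kappa_i\,\eta_a(V^{(\ell)})\,\|e_i^{(\ell)}\|_a .
\end{align*}
Theorem \ref{thm:enrich} gives $\eta_a(V^{(\ell)})\le CH^\beta$ for $\ell\ge2$, and \eqref{eta} gives $\eta_a(V^{(1)})\le CH^\alpha$.
\end{proof}

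Together with Lemma \ref{lem:beta}, this yields the following statement.

\begin{corollary}\label{cor:second}
Under the assumptions of Theorem \ref{thm:upper}, suppose that $\Omega$ has at most one reentrant corner, or that $k\ge k_0(\Omega)$. Then, for $\ell\ge2$ and $i\le k$,
\[
\|e_i^{(\ell+1)}\|_a\le CH^2\|e_i^{(\ell)}\|_a,\qquad\|e_i^{(\ell)}\|_b\le CH\|e_i^{(\ell)}\|_a .
\]
If $k=1$ and $J\ge2$, then \eqref{main} holds with $\beta=\pi/\omega_2$.
\end{corollary}

\begin{remark}
The eigenvalue errors are controlled by \eqref{ritzvalue} and \eqref{ritzvector}, which give $0\le\lambda_i^{(\ell)}-\bar\lambda_i\le C\sum_{j\le k}\|e_j^{(\ell)}\|_a^2$. For $\ell\ge2$, this bound decreases by a factor $CH^{4\beta}$ per step.
\end{remark}

We next show that the exponent in \eqref{main} is attained by almost every run of the algorithm. The proof adapts the classical construction of the Koenigs function at an attracting fixed point.

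\begin{theorem}\label{thm:exact}
Assume \eqref{gap}, \eqref{Q} and $H\le H_0$, and put $Z_*=W_H+\bar U$. There are numbers $\rho_1,\dots,\rho_k$ with
\begin{equation}\label{rho}
cH^{2\beta}\le\bar\lambda_i\eta_a^2(Z_*)\le\rho_i\le\kappa_i\bar\lambda_i\eta_a^2(Z_*)\le CH^{2\beta}
\end{equation}
and a closed set $\mathcal N\subset V_h^k$ of Lebesgue measure zero with the following property. If the initial data $(\widehat u_1^{(1)},\dots,\widehat u_k^{(1)})$ of Algorithm \ref{alg:1} lie outside $\mathcal N$, then
\[
\lim_{\ell\to\infty}\frac{\|e_i^{(\ell+1)}\|_a}{\|e_i^{(\ell)}\|_a}=\lim_{\ell\to\infty}\frac{\|e_i^{(\ell+1)}\|_b}{\|e_i^{(\ell)}\|_b}=\rho_i,\qquad i=1,\dots,k .
\]
\end{theorem}
\begin{proof}
It suffices to treat one index $i$. Write $\lambda=\bar\lambda_i$ and $G_Z=G_{i,Z}$.

\emph{Step 1: the number $\rho_i$.} We have $U_{Z_*}=\bar U$, and hence $Z_*^+=Z_*$. By Theorem \ref{thm:enrich}, $cH^\beta\le\eta_a(Z_*)\le CH^\beta$ and $\dim Z_*=\dim W_H+k$. The operator $S=\lambda Q_{Z_*}T_hG_{Z_*}Q_{Z_*}$ on $V_h$ satisfies
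\[
a_h(Sv,w)=\lambda\,b(G_{Z_*}Q_{Z_*}v,Q_{Z_*}w).
\]
So $S$ is $a_h$-self-adjoint and positive semidefinite. Let $\rho=\rho_i$ be its largest eigenvalue. The spectrum of $G_{Z_*}$ lies in $[1,\kappa_i]$ and the constant in \eqref{nitsche} is best possible, so \eqref{rho} holds. Moreover, $(S/\rho)^\ell$ converges to the orthogonal projection $\Pi$ onto the eigenspace of $\rho$, which is a nonzero subspace of $Z_*^\perp$.

In the rest of the proof the meshes are fixed, and the $O(\cdot)$ constants may depend on them.

\emph{Step 2: the iteration is an analytic map.} Let $\mathcal M$ be the set of spaces $Z$ with $W_H\subset Z\subset V_h$ and $\dim Z=\dim W_H+k$. We identify it with the Grassmannian of $k$-dimensional subspaces of $W_H^\perp$. It is a compact connected real analytic manifold, and $P_Z$ is analytic in $Z$. The operator $F_Z$ is the spectral projection of $P_ZT_hP_Z$ for its $k$ largest eigenvalues. These are separated from the others by Lemma \ref{lem:ritz}, so $F_Z$ is analytic in $Z$. With $P'=P_Z-F_Z$, we have
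\[
G_Z=I+\lambda(I-\lambda P'T_hP')^{-1}P'T_h,
\]
which is also analytic. By \eqref{widths-low}, the analytic family $Q_{W_H}T_hF_Z$ has constant rank $k$. Its range is $Z^+\cap W_H^\perp$. Therefore $\Phi(Z)=Z^+$ is an analytic map of $\mathcal M$ into itself.

On $V_h^k$ we use the norm $|y|=(\sum_j\|y_j\|_a^2)^{1/2}$. The continuous map $D(Z)=(Q_Z\bar u_1,\dots,Q_Z\bar u_k)$ vanishes on $\mathcal M$ only at $Z_*$. By \eqref{onestep},
\begin{equation}\label{Dcontract}
|D(\Phi(Z))|\le\tfrac12|D(Z)| .
\end{equation}
By compactness, $\Phi^\ell\to Z_*$ uniformly on $\mathcal M$.

\emph{Step 3: the normalized errors near $Z_*$.} Use the chart
\[
Z(y)=W_H+\spn\{\bar u_1-y_1,\dots,\bar u_k-y_k\},\qquad y\in(Z_*^\perp)^k,
\]
and regard all maps as functions of $y$. Since $Q_{Z(y)}\bar u_j=Q_{Z(y)}y_j$, we have $D(y)=y+O(|y|^2)$. Thus \eqref{Dcontract} implies $\|\Phi'(0)\|\le1/2$. Put
\[
d(Z)=Q_Z\bar u_i,\qquad A(Z)=\lambda Q_{\Phi(Z)}T_hG_ZQ_Z .
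\]
Then $A(Z_*)=S$, and $d\circ\Phi=Ad$ by \eqref{recursion}. The maps $\Phi$, $d$ and $A$ extend holomorphically to a small ball $\mathcal B$ about $y=0$ in the complexified space. On $\mathcal B$ the identity $d\circ\Phi=Ad$ persists, and we may assume $|\Phi(y)|\le\frac34|y|$ and $A(y)=S+O(|y|)$.

The functions $\psi_\ell=\rho^{-\ell}d\circ\Phi^\ell$ therefore satisfy, on $\mathcal B$,
\[
\psi_{\ell+1}=(S/\rho)\psi_\ell+\xi_\ell,\qquad\|\xi_\ell(y)\|_a=O\big((3/4)^\ell|y|\,\|\psi_\ell(y)\|_a\big).
\]
Since $\|S/\rho\|=1$ and $\sum_\ell(3/4)^\ell<\infty$, we get $\psi_\ell(y)=O(|y|)$ uniformly in $\ell$. Hence $\xi_\ell(y)=O((3/4)^\ell|y|^2)$, and
\[
\psi_\ell=(S/\rho)^\ell\psi_0+\sum_{p<\ell}(S/\rho)^{\ell-1-p}\xi_p\ \longrightarrow\ \Psi_0:=\Pi\Big(\psi_0+\sum_{p\ge0}\xi_p\Big)
\]
uniformly on $\mathcal B$. The limit is holomorphic, and $\Psi_0(y)=\Pi y_i+O(|y|^2)$. In particular, it does not vanish identically for real $y$.

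\emph{Step 4: all initial spaces.} Choose $N$ such that $\Phi^N(\mathcal M)$ lies in the real part of $\mathcal B$. For $\ell\ge N$ we have $\psi_\ell=\rho^{-N}\psi_{\ell-N}\circ\Phi^N$ on $\mathcal M$. So $\psi_\ell$ converges on all of $\mathcal M$ to the real analytic function $\Psi=\rho^{-N}\Psi_0\circ\Phi^N$, which agrees with $\Psi_0$ near $Z_*$. Since $\mathcal M$ is connected and $\Psi\not\equiv0$, the zero set of $\Psi$ is closed and has measure zero. If $V^{(1)}\in\mathcal M$ and $\Psi(V^{(1)})\ne0$, then \eqref{ritzvector} gives
\[
\rho^{-\ell}e_i^{(\ell+1)}=G_{V^{(\ell+1)}}\psi_\ell(V^{(1)})\longrightarrow G_{Z_*}\Psi(V^{(1)})\ne0 .
\]
The ratio of successive errors thus tends to $\rho$ in every norm.

Finally, the initial data that are linearly independent modulo $W_H$ form an open subset of $V_h^k$ of full measure. On this subset, the map to $V^{(1)}\in\mathcal M$ is a submersion, so preimages of null sets are null. The data with $V^{(1)}\in\mathcal M$ and $\Psi(V^{(1)})\ne0$ therefore form an open set of full measure.
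\end{proof}

Theorem \ref{thm:exact} shows that a missed corner slows Algorithm \ref{alg:1} down permanently. This can be avoided by keeping the old iterates, as in Davidson's method \cite{Davidson}.

\begin{algo}[Augmented subspace method with retained iterates]\label{alg:2}
Proceed as in Algorithm \ref{alg:1}, with Step 3 replaced by
\[
V^{(\ell+1)}=V^{(\ell)}+\spn\{\widehat u_1^{(\ell+1)},\dots,\widehat u_k^{(\ell+1)}\}.
\]
\end{algo}

Each step still needs $k$ linear solves. The number of stored fine vectors and the dimension of the small eigenvalue problem grow by at most $k$ per step. Since $V^{(\ell+1)}\supset(V^{(\ell)})^+$, Theorem \ref{thm:upper} and its proof remain valid. The next theorem shows that each missed corner now enters the bound only once. For linear Krylov solvers, superlinear bounds in terms of singular values are known \cite{Winther,Moret}, and the comparison of a triangular determinant with a product of singular values comes from that theory. Our spaces are not Krylov spaces of a fixed operator, which makes Step 1 of the proof necessary.

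\begin{theorem}\label{thm:memory}
Assume \eqref{gap} and $H\le H_0$. For all initial data, all $i\le k$ and all $n\ge1$, Algorithm \ref{alg:2} satisfies
\begin{equation}\label{product}
\|e_i^{(n+2)}\|_a\le C^n\prod_{j=1}^n\min\Big\{H^{2\beta_j},\frac1j\Big\}\;\|e_i^{(2)}\|_a .
\end{equation}
In particular, with $\gamma=2\sum_{j\ge1}(1-\beta_j)\le\max\{J-1,0\}$,
\begin{equation}\label{product2}
\|e_i^{(n+2)}\|_a\le\min\Big\{H^{-\gamma}(CH^2)^n,\ \frac{C^n}{n!}\Big\}\,\|e_i^{(2)}\|_a .
\end{equation}
\end{theorem}
\begin{proof}
Write $\lambda=\bar\lambda_i$ and $\bar u=\bar u_i$. Let $P_\ell$, $Q_\ell$, $F_\ell$, $U_\ell$ be the objects associated with $Z=V^{(\ell)}$, and put $d_\ell=Q_\ell\bar u$. By \eqref{ritzvector}, it suffices to prove
\begin{equation}\label{goal}
\|d_{n+2}\|_a\le C^n\tau_1^2\cdots\tau_n^2\,\|d_2\|_a .
\end{equation}
We may assume $d_{n+2}\ne0$. Then all earlier $d_\ell$ are nonzero as well.

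Let $\vol(v_1,\dots,v_q)$ be the square root of the Gram determinant with respect to $b$, that is, the norm of $v_1\wedge\dots\wedge v_q$. The norm of the $q$-th exterior power of an operator is the product of its $q$ largest singular values. Since $V^{(2)}\supset(V^{(1)})^+$, Theorem \ref{thm:enrich} and Hadamard's inequality give
\begin{equation}\label{volume}
\vol(v_1,\dots,v_q)\le C^q\tau_1\cdots\tau_q\prod_{j=1}^q\|v_j\|_a\qquad\forall v_1,\dots,v_q\in(V^{(2)})^\perp .
\end{equation}

\emph{Step 1: the errors lie close to a fixed image of $(V^{(2)})^\perp$.} Let $\bar F$ be the $a_h$-orthogonal projection of $V_h$ onto $\bar U$. Since $F_\ell$ and $\bar F$ have the same rank, their $a_h$ operator norms satisfy
\[
\theta_\ell:=\|(I-F_\ell)\bar F\|=\|(I-\bar F)F_\ell\|=\|F_\ell(I-\bar F)\| .
\]
By \eqref{ritzvalue}, \eqref{ritzvector} and \eqref{onestep}, we have $\theta_\ell\le CH^\alpha2^{-\ell}\le1/2$. So $\bar F$ maps $U_\ell$ bijectively onto $\bar U$. Choose $z_\ell\in U_\ell$ with $\bar Fz_\ell=\bar u$, and put $g_\ell=\bar u-z_\ell\in\bar U^\perp$. Then $(I-F_\ell)g_\ell=e_i^{(\ell)}$ and $\|F_\ell g_\ell\|_a\le\theta_\ell\|g_\ell\|_a$. Hence
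\begin{equation}\label{gbound}
\|g_\ell\|_a\le2\|e_i^{(\ell)}\|_a\le C\|d_\ell\|_a .
\end{equation}

The operator $B=I-\lambda T_h$ on $V_h$ leaves $\bar U^\perp$ invariant, and its spectrum there lies in $[1/\kappa_i,1]$. Let $R=(B|_{\bar U^\perp})^{-1}(I-\bar F)$. This operator is diagonal in the basis $\{\bar u_j\}$, so its norm is at most $\kappa_i$ with respect to both $a_h$ and $b$. Since $B\bar u=0$ and $P_\ell T_hU_\ell\subset U_\ell$, we have $P_\ell Bg_\ell=-P_\ell Bz_\ell\in U_\ell$. Thus $P_\ell Bg_\ell=F_\ell Bg_\ell$, and
\[
g_\ell=RBg_\ell=Rr_\ell+t_\ell,\qquad r_\ell=Q_\ell Bg_\ell,\qquad t_\ell=R(I-\bar F)F_\ell(I-\bar F)Bg_\ell .
\]
Here $\|t_\ell\|_a\le\kappa_i\theta_\ell^2\|g_\ell\|_a$. Using \eqref{gbound} and $2\alpha\ge1$, we obtain for $\ell\ge2$
\begin{equation}\label{split}
r_\ell\in(V^{(2)})^\perp,\qquad\|r_\ell\|_a\le C\|d_\ell\|_a,\qquad\|t_\ell\|_b\le CH4^{-\ell}\|d_\ell\|_a .
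\end{equation}

\emph{Step 2: the volume spanned by the errors.} Let $\mathcal I=\{2,\dots,n+1\}$. Expand the exterior product of the $g_p=Rr_p+t_p$, $p\in\mathcal I$. By \eqref{volume}, \eqref{split} and the monotonicity of $\tau_j$,
\begin{align*}
\vol(g_2,\dots,g_{n+1})&\le\sum_{\mathcal J\subset\mathcal I}\vol\big((Rr_p)_{p\in\mathcal I\setminus\mathcal J}\big)\prod_{p\in\mathcal J}\|t_p\|_b\\
&\le C^n\prod_{p\in\mathcal I}\|d_p\|_a\sum_{\mathcal J\subset\mathcal I}\tau_1\cdots\tau_{n-|\mathcal J|}\prod_{p\in\mathcal J}(H4^{-p})\\
&\le C^n\tau_1\cdots\tau_n\prod_{p\in\mathcal I}\|d_p\|_a\prod_{p\in\mathcal I}\Big(1+\frac{H4^{-p}}{\tau_n}\Big).
\end{align*}
Since $H/\tau_n\le\sqrt n$, the last product is at most $\exp(\sqrt n)$. Therefore
\begin{equation}\label{volg}
\vol(g_2,\dots,g_{n+1})\le C^n\tau_1\cdots\tau_n\prod_{p\in\mathcal I}\|d_p\|_a .
\end{equation}

\emph{Step 3: a triangular determinant.} Define $M_{\ell p}=\lambda b(g_p,d_{\ell+1})$ for $\ell,p\in\mathcal I$. If $p\le\ell$, then $T_hz_p\in V^{(p+1)}\subset V^{(\ell+1)}$, so $b(z_p,d_{\ell+1})=a_h(T_hz_p,d_{\ell+1})=0$. It follows that
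\[
M_{\ell p}=\lambda b(\bar u,d_{\ell+1})=a_h(\bar u,d_{\ell+1})=\|d_{\ell+1}\|_a^2\qquad(p\le\ell).
\]
For $p=2,\dots,n$ in this order, subtract column $p+1$ from column $p$. The result is upper triangular. Its last diagonal entry is $\|d_{n+2}\|_a^2$. By the Friedrichs inequality, \eqref{gbound}, \eqref{nitsche} and \eqref{eta}, the other diagonal entries satisfy
\[
\|d_{p+1}\|_a^2-\lambda b(g_{p+1},d_{p+1})\ge(1-CH^\alpha)\|d_{p+1}\|_a^2\ge\tfrac12\|d_{p+1}\|_a^2 .
\]
The Cauchy--Schwarz inequality in the exterior power, \eqref{volg} and \eqref{volume} now give
\begin{align*}
2^{-n}\prod_{p\in\mathcal I}\|d_{p+1}\|_a^2\le\det M&\le\lambda^n\vol(g_2,\dots,g_{n+1})\vol(d_3,\dots,d_{n+2})\\
&\le C^n\tau_1^2\cdots\tau_n^2\prod_{p\in\mathcal I}\|d_p\|_a\|d_{p+1}\|_a .
\end{align*}
Cancelling common factors proves \eqref{goal}, and hence \eqref{product}. Estimate \eqref{product2} follows by using the same entry of the minimum in every factor. The bound on $\gamma$ follows from Lemma \ref{lem:beta}(ii) and $\beta_j>1/2$.
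\end{proof}

\begin{remark}
The entry $1/j$ in \eqref{product} improves on $H^2$ only after about $H^{-2}$ steps, so the superlinear bound is mainly of theoretical interest. For moderate $n$, the relevant gain is the return to second order when $\beta<1$.
\end{remark}

\begin{remark}
If $\lambda_k=\lambda_{k+1}$, let $k'<k$ be the largest index with $\lambda_{k'}<\lambda_{k'+1}$. The upper bounds use only the inclusion $V^{(\ell+1)}\supset(V^{(\ell)})^+$ and, for Algorithm \ref{alg:2}, the nesting of the spaces. Both still hold when $Z^+$ is formed from the first $k'$ Ritz functions. Moreover, the energy error of the projection onto $k$ Ritz functions lies between $\|Q_Z\bar u_i\|_a$ and the energy error for $k'$ Ritz functions. Hence the energy estimates of Theorems \ref{thm:upper} and \ref{thm:memory} remain true for $i\le k'$, with the exponents belonging to $k'$.
\end{remark}

\section{Examples}\label{sec:4}
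We evaluate the exponents for two domains. The results are analytical, and we report no computations. Throughout this section, \eqref{gap}, \eqref{Q} and $H\le H_0$ are assumed.

\subsection{The L-shaped domain}
For $\Omega=(-1,1)^2\setminus[0,1)^2$ we have $J=1$ and $\alpha=2/3$. Lemma \ref{lem:approx} with $Y=\spn\{\Delta s_1\}$ gives
\[
cH^{4/3}\le\eta_a^2(W_H)\le CH^{4/3}.
\]
So a bound of the form $C\eta_a^2(W_H)$ cannot give an order above $4/3$. On the other hand, $\beta=1$ for every $k$. By Theorems \ref{thm:upper} and \ref{thm:exact}, the order of Algorithm \ref{alg:1} is exactly $2$, as on a convex domain.

\subsection{A T-shaped domain}
For $L>0$, let
\[
\Omega=\big((-1,1)\times(-L,0]\big)\cup\big((-\tfrac32,\tfrac32)\times(0,1)\big).
\]
There are two reentrant corners $(\pm1,0)$, with $\alpha_1=\alpha_2=2/3$, and $s_2$ is the mirror image of $s_1$. Thus $\sigma_1=\sigma_2$ on functions that are even in the first variable, and $\sigma_1=-\sigma_2$ on odd functions. The odd eigenfunctions are the odd extensions of the Dirichlet eigenfunctions of the right half $\Omega^+$ of $\Omega$. Let $\nu$ be the first eigenvalue of $\Omega^+$.

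If $\lambda_k<\nu$, all functions in $U$ are even, and the second corner is missed. If $\lambda_k\ge\nu$, then $U$ contains both the even function $u_1$ and the odd extension of the ground state of $\Omega^+$. By Lemma \ref{lem:beta}(i), applied to $\Omega$ and to $\Omega^+$, both functions have nonzero corner coefficients. So both corners are captured. The exact order of Algorithm \ref{alg:1} is therefore
\[
2\beta=\begin{cases}4/3,&\lambda_k<\nu,\\ 2,&\lambda_k\ge\nu.\end{cases}
\]
Including the first odd eigenfunction in the block thus raises the order for all computed eigenfunctions, the first one included. In the case $\lambda_k<\nu$, Algorithm \ref{alg:2} satisfies $\|e_i^{(n+2)}\|_a\le H^{-2/3}(CH^2)^n\|e_i^{(2)}\|_a$.

Since $\Omega^+$ lies in a strip of width $3/2$, we have $\nu\ge4\pi^2/9$. Comparison with the rectangle $(-1,1)\times(-L,0)$ gives $\lambda_j\le\pi^2(1/4+j^2/L^2)<\nu$ for $j\le L/3$. Hence $k_0(\Omega)$ cannot be bounded in terms of the angles of $\Omega$ alone.

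\section{Concluding remarks}
For small $H$ and $\lambda_k<\lambda_{k+1}$, the convergence of the augmented subspace method is governed by the approximation power of $W_H+\bar U$, which can be of higher order than that of $W_H$. On Lipschitz polygons this gives the order $2\beta$, which is exact for almost all initial data under \eqref{Q}. Retaining the iterates restores second order on every such polygon, up to a factor independent of the number of steps.

Special initial data, such as symmetric data on a symmetric mesh, may belong to the exceptional set of Theorem \ref{thm:exact} and converge faster. We have not proved a lower bound matching Theorem \ref{thm:memory}. Nor have we treated the single eigenpair algorithm of \cite{GWXZ}, or polyhedra with reentrant edges, where the singular part of the solution is no longer finite dimensional.

\end{document}
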